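# Semi-Cyclic Stochastic Gradient Descent with Few Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization when $T$ samples arrive in $K$ cycles of $m$ blocks, each block with its own distribution. Eichner et al. (2019) recover the i.i.d. rate $1/\sqrt T$ by returning one model per block. We show that the optimal error with $r\le m$ models is of order $1/\sqrt T+(1-r/m)/(K\sqrt r)$. In particular, $\Theta(\min\{m,\lceil T/K^2\rceil\})$ models are necessary and sufficient for the i.i.d. rate. We also determine the optimal error for smooth losses and bounded within-block noise, where the earlier rate can be improved even with $r=m$.

## 1. Introduction

The data available to a learning system often changes with the time of day. In Federated Learning, for example, different populations of devices take turns contributing updates. Eichner et al. (2019) model this by $K$ cycles of $m$ blocks, with $n$ samples per block and $T=Kmn$ samples overall. For 1-Lipschitz convex losses and a comparator of norm $B$, they show that a single *consensus* model suffers error $\Omega(B/K)$ in the worst case. Their main theorem is that *pluralistic averaging*, which returns one model per block, attains the i.i.d. rate $O(B/\sqrt T)$.

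Every one of these $m$ models has to be deployed and maintained, and if the distribution drifts throughout the day then $m$ is very large. How many models are really needed? And what error is possible if we can only afford $r$ of them?

Later work treats the two ends of this range. Ding et al. (2020) extend pluralistic averaging to parallel clients, still with $m$ models. Wang & Ji (2022), Cho et al. (2023) and Crawshaw & Liu (2024) train one model under periodic participation, assuming smoothness. For one model and non-smooth losses, the best bounds we know come from communication sliding (Lan et al., 2017), which needs order $1/\epsilon^2$ samples from *each* block to reach error $\epsilon$.

We show that the minimax error with $r$ models is

$$
\Theta\left(\frac{B}{\sqrt T}+\Big(1-\frac rm\Big)\frac{B}{K\sqrt r}\right)\qquad\text{for all }K,m,n\text{ and }1\le r\le m. \tag{1}
$$

The main theorem of Eichner et al. is the upper bound at $r=m$, and their consensus lower bound is the second term at $r=1$.

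In Section 3 we prove the lower bound, for any assignment of blocks to models. In Section 4 we show how to tie a single SGD chain to a slowly moving anchor. In Section 5 we show that averaging the anchors gives error $O(B/\sqrt T+B/(K\sqrt r))$. Even for $r=1$, this improves on sliding by a factor of up to $\sqrt m$. In Section 6 we accelerate the method and complete the characterization, for all values of the smoothness and noise parameters.

## 2. Setup

Step $t=(k-1)mn+(i-1)n+j$ is the $j$th step of block $i$ in cycle $k$. It uses an independent sample $z_t\sim\mathcal D_i$. Let $S_i$ be the set of the $Kn$ steps belonging to block $i$, and define

$$
F_i(w)=\mathbb E_{z\sim\mathcal D_i}f(w,z),\qquad F(w)=\frac1m\sum_{i=1}^mF_i(w),\qquad \mathbf F(\mathbf w)=\frac1m\sum_{i=1}^mF_i(w^i),
$$

where $\mathbf w=(w^1,\dots,w^m)$. Let $\mathcal W=\{w\in\mathbb R^d:\|w\|\le B\}$, let $\Pi$ be the projection onto $\mathcal W$, and let $w_\star$ minimize $F$ over $\mathcal W$.

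Each $f(\cdot,z)$ is convex, $G$-Lipschitz and $H$-smooth, where $H=\infty$ means that no smoothness is assumed. We write $\nabla f$ for a subgradient and $\nabla F_i$ for its expectation under $\mathcal D_i$. The noise within a block satisfies $\mathbb E_{z\sim\mathcal D_i}\|\nabla f(w,z)-\nabla F_i(w)\|^2\le\sigma^2$, with $0\le\sigma\le G$. We assume no relation between the blocks. The setting of Eichner et al., and of (1), is $G=\sigma=1$ and $H=\infty$.

At step $t$, a possibly randomized *method* chooses a point in $\mathbb R^d$ based on its past observations, and observes the value and a subgradient of $f(\cdot,z_t)$ there. At the end it returns $\hat{\mathbf w}\in\mathcal W^m$. It *uses $r$ models* if $\hat w^1,\dots,\hat w^m$ always take at most $r$ distinct values. Its *error* is $\mathbb E\,\mathbf F(\hat{\mathbf w})-F(w_\star)$. We write $\mathcal E(r)$ for the best worst-case error of a method using $r$ models, over problems of any dimension.

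## 3. Lower Bounds for a Limited Number of Models

Consensus is hard because two parts of the cycle can hold alternate links of a chain, which then takes many cycles to uncover (Arjevani & Shamir, 2015; Woodworth & Srebro, 2016; Eichner et al., 2019). Two models solve such an instance. To defeat $r$ models, assigned in any way, we need many groups of blocks such that *no two* of them can share a model. We place one chain at each boundary between groups.

Following Woodworth & Srebro (2016) and Woodworth et al. (2018), we hide the chains in a uniformly random orthonormal family $(v_a)_{a\in\mathcal A}$ in $\mathbb R^d$. For a fixed $J\subseteq\mathcal A$, call a random vector *$J$-determined* if it is a function of $(v_a)_{a\in J}$ and of the method's internal randomness.

**Lemma 1.** *Consider $R$ random vectors, each $J$-determined for its own set $J$. If $d\ge|\mathcal A|(1+2R/\epsilon^2)$, then with probability at least $1/2$, every such vector $w$ satisfies $|\langle v_a,w\rangle|\le\epsilon\|w\|$ for all $a$ outside its set.*

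*Proof.* Condition on $(v_a)_{a\in J}$ and on the internal randomness. Every other $v_a$ is uniform on the unit sphere of a subspace of dimension at least $d-|\mathcal A|$. Hence $\mathbb E\langle v_a,w\rangle^2\le\|w\|^2/(d-|\mathcal A|)$. Apply Markov's inequality and a union bound. ∎

**Theorem 1.** *For any method using $r<m$ models, there is a problem with $\sigma=0$ on which its error is*

$$
\Omega\left(\Big(1-\frac rm\Big)\min\Big\{\frac{GB}{K\sqrt r},\frac{HB^2}{K^2r}\Big\}\right).
$$

*This holds even if the method may return points outside $\mathcal W$.*

*Proof.* Split the blocks into $M=\min\{m,2r\}$ consecutive groups, each with at least $m/(2M)$ blocks. Set

$$
L=2K+2,\qquad b=\frac{B}{\sqrt{(M-1)L}},\qquad \delta=\frac b{4L}.
$$

Draw random orthonormal vectors $v_{a,l}$ for $1\le a<M$ and $1\le l\le L$, in high enough dimension. *Link* $(a,l)$ is the following constraint on a point $p$:

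$$
\langle v_{a,1},p\rangle\ge b\quad(l=1),\qquad\qquad\langle v_{a,l}-v_{a,l-1},p\rangle\ge-2\delta\quad(l>1).
$$

Group $s$ owns the links with $a\ge s$ and $l$ odd, and those with $a<s$ and $l$ even. Let $C_s$ be the set of points of $\mathcal W$ that satisfy these links. Every sample in group $s$ has loss $\psi(\operatorname{dist}(w,C_s))$, where

$$
\psi(x)=\begin{cases}Hx^2/2&0\le x\le G/H,\\ Gx-G^2/(2H)&x>G/H,\end{cases}
$$

and $\psi(x)=Gx$ if $H=\infty$. This loss is $G\operatorname{dist}(\cdot,C_s)$ or its Moreau envelope, so it is convex, $G$-Lipschitz and $H$-smooth. If $p$ is the projection of $w$ onto $C_s$, the oracle returns the subgradient $\psi'(\|w-p\|)(w-p)/\|w-p\|$, or zero if $w=p$. Its answer thus depends only on $w$ and $p$. The losses are nonnegative and all vanish at $b\sum_{a,l}v_{a,l}\in\mathcal W$, so $F(w_\star)=0$.

*The ends of the chains stay hidden.* For a step $t$ in cycle $k$ and group $s$, let

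$$
J_t=\{(a,l):l\le2k-1\}\cup\{(a,2k):a<s\}.
$$

These sets increase with $t$. Run the method against a surrogate oracle that replaces $C_s$ by the larger set $C_t'$, defined by $\mathcal W$ and only those links of group $s$ that lie in $J_t$. By induction, the projection $p_t$ of the $t$th query onto $C'_t$ is $J_t$-determined, and the outputs are $J_T$-determined. We may assume that the outputs lie in $\mathcal W$, since projecting them increases neither the losses nor the number of models.

Apply Lemma 1 with $\epsilon=\delta/B$ to the $p_t$ and the outputs, and suppose its event holds. If group $s$ owns a link $(a,l)\notin J_t$, then either $a\ge s$ and $l\ge2k+1$, or $a<s$ and $l\ge2k+2$. In both cases $(a,l-1)\notin J_t$ as well, so $p_t$ satisfies the link. Hence $p_t\in C_s$, and $p_t$ is also the projection onto $C_s$. The true run therefore coincides with the surrogate run. Since $(a,L)\notin J_T$, every output $w$ satisfies $\langle v_{a,L},w\rangle\le\delta$ for all $a$.

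*No output serves two groups.* Take groups $s<s'$ and write $v_l=v_{s,l}$. Group $s$ owns the odd links of this chain and group $s'$ owns the even ones. Let

$$
u=v_1+\sum_{l\ge3\text{ odd}}(v_l-v_{l-1}),\qquad u'=\sum_{l\text{ even}}(v_l-v_{l-1}).
$$

Then $u+u'=v_L$ and $\|u\|,\|u'\|\le\sqrt L$. Summing the links gives $\langle u,p\rangle+\langle u',p'\rangle\ge b-2(L-1)\delta$ for all $p\in C_s$ and $p'\in C_{s'}$. Every output $w$ thus satisfies

$$
\delta\ge\langle v_L,w\rangle\ge b-2(L-1)\delta-\sqrt L\,\big(\operatorname{dist}(w,C_s)+\operatorname{dist}(w,C_{s'})\big).
$$

So one of the two distances is at least $\Delta=b/(4\sqrt L)$. As $L\le4K$ and $M\le2r$, we have $\Delta\ge B/(23K\sqrt r)$.

Each of the $r$ models is therefore at distance less than $\Delta$ from at most one set $C_s$. At least $M-r$ groups are at distance $\Delta$ or more from all the models. They contain a fraction at least $(M-r)/(2M)\ge\frac14(1-r/m)$ of the blocks. Each of these blocks has loss at least $\psi(\Delta)\ge\frac12\min\{G\Delta,H\Delta^2\}$. This happens with probability at least $1/2$, so some fixed choice of the $v_{a,l}$ gives the claimed expected error. ∎

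A second lower bound holds however many models are used.

**Theorem 2.** *For every $r\le m$,*

$$
\mathcal E(r)=\Omega\left(\frac{\sigma B}{\sqrt T}+\min\Big\{\frac{GB}{\sqrt T},\frac{mHB^2}{T^2}\Big\}\right).
$$

The proof adapts standard constructions and is given in Appendix A.

## 4. An Anchored Approach

Split the blocks into $r$ consecutive *segments* of size $\lfloor m/r\rfloor$ or $q=\lceil m/r\rceil\le2m/r$. We aim to return one model per segment.

A first attempt is to freeze the iterate during each segment, take one mini-batch step per segment, and apply pluralistic averaging. This makes only $Kr$ updates and guarantees $GB/\sqrt{Kr}$, a factor $\sqrt K$ above the term $GB/(K\sqrt r)$ we want.

A second attempt is to treat blocks as machines and cycles as communication rounds. Communication sliding (Lan et al., 2017; see also Scaman et al., 2018) needs $O(1/\epsilon)$ rounds and $O(1/\epsilon^2)$ subgradients per machine. Here such a guarantee reads $GB/K+GB\sqrt{m/T}$. This is optimal when $r=1$ and $n\ge K$. However, every block runs its own chain, which costs a factor $\sqrt m$ in the second term, and the bound gains nothing from additional models.

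We use only two chains, each shared by all blocks. A *fast* chain moves at every step. A *slow* chain moves once per segment and provides an *anchor*. A multiplier for each block keeps the two chains close on average over that block. The multipliers act as in consensus ADMM (Boyd et al., 2011) and sliding. The difference is that the distance to $w_\star$ is paid for once per chain, instead of once per block or segment.

Both chains are *optimistic learners* (Chiang et al., 2012; Rakhlin & Sridharan, 2013). Such a learner has a step size $\eta$ and a state $y_t$, with $y_1=0$. Given a hint $\hat c_t$, it plays $w_t=\Pi(y_t-\eta\hat c_t)$. It then receives a cost $c_t$ and sets $y_{t+1}=\Pi(y_t-\eta c_t)$. Appendix A includes a proof of its known regret bound.

**Lemma 2.** *For any hints and costs, and any $u\in\mathcal W$,*

$$
\sum_t\langle c_t,w_t-u\rangle\le\frac{B^2}{2\eta}+\frac\eta2\sum_t\|c_t-\hat c_t\|^2-\frac1{2\eta}\sum_t\|w_t-y_t\|^2 .
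$$

Our scheme takes as input vectors $h_t$ and $g_t$, supplied before and after $w_t$ is played. It also takes fixed weights $\alpha_t\in(0,1]$, which may depend on $k$ and $j$ but not on $i$. The fast learner has step size $\eta$ and the slow learner has step size $\tau$. We set

$$
\tau=\frac{B}{Gn\sqrt{mq}},\qquad\rho=\frac1{2\eta+\tau nq}. \tag{2}
$$

Each block has a multiplier $\lambda^i$, initially zero. For $t\in S_i$, let $\lambda_t$ be the value of $\lambda^i$ during step $t$. Each visit to a segment proceeds as follows, with sums taken over the steps of that visit.

1. The slow learner receives the hint $-\sum_t\alpha_t\lambda_t$ and plays an anchor. We denote this anchor by $x_t$ at all steps of the visit.
2. At each step, the fast learner receives the hint $\alpha_t(h_t+\lambda_t)$, plays $w_t$, and receives the cost $\alpha_t(g_t+\mu_t)$, where
$$\mu_t=\lambda_t+\rho\,\alpha_t(w_t-x_t).$$
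3. When block $i$ ends, $\lambda^i$ is replaced by the mean of the $n$ vectors $\mu_t$ just computed.
4. When the segment ends, the slow learner receives the cost $-\sum_t\alpha_t\mu_t$.

The hint in the first item is known in advance, because $\lambda^i$ changes only at the end of block $i$. The total weight $A=\sum_{t\in S_i}\alpha_t$ is the same for all blocks. Define

$$
\bar w^i=\frac1A\sum_{t\in S_i}\alpha_tw_t,\qquad\bar x^i=\frac1A\sum_{t\in S_i}\alpha_tx_t .
$$

Blocks in one segment see the same anchors with the same weights, so $\bar{\mathbf x}=(\bar x^1,\dots,\bar x^m)$ uses $r$ models.

**Lemma 3.** *For any vectors $g_t,h_t$ and any $u\in\mathcal W$,*

$$
\begin{aligned}
&\sum_t\alpha_t\langle g_t,w_t-u\rangle+GA\sum_i\|\bar w^i-\bar x^i\|\\
&\quad\le\frac{B^2}{2\eta}+\eta\sum_t\|g_t-h_t\|^2-\frac1{2\eta}\sum_t\|w_t-y_t\|^2+\eta mnG^2+GBn\sqrt{mq},
\end{aligned}
$$

*where $y_t$ is the state of the fast learner.*

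*Proof.* Let $D=\sum_t\|\mu_t-\lambda_t\|^2$, and write

$$
\sum_t\alpha_t\langle g_t,w_t-u\rangle=\sum_t\alpha_t\langle g_t+\mu_t,w_t-u\rangle+\sum_t\langle-\alpha_t\mu_t,x_t-u\rangle-\sum_t\alpha_t\langle\mu_t,w_t-x_t\rangle. \tag{3}
$$

The first sum on the right is the regret of the fast learner. By Lemma 2 and $\alpha_t\le1$, it is at most

$$
\frac{B^2}{2\eta}+\eta\sum_t\|g_t-h_t\|^2+\eta D-\frac1{2\eta}\sum_t\|w_t-y_t\|^2. \tag{4}
$$

The second sum is the regret of the slow learner. In each of its rounds, cost and hint differ by a sum of at most $nq$ vectors $\alpha_t(\mu_t-\lambda_t)$. By Lemma 2 and Cauchy–Schwarz, this regret is at most

$$
\frac{B^2}{2\tau}+\frac{\tau nq}{2}D. \tag{5}
$$

For the third sum, the definition of $\mu_t$ gives

$$
\alpha_t\langle\mu_t,w_t-x_t\rangle=\frac1\rho\langle\mu_t,\mu_t-\lambda_t\rangle=\frac1{2\rho}\big(\|\mu_t\|^2-\|\lambda_t\|^2+\|\mu_t-\lambda_t\|^2\big).
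$$

Over one visit to block $i$, Jensen's inequality shows that $\sum_t\|\mu_t\|^2$ is at least $n$ times the squared norm of the new $\lambda^i$. Let $\Lambda^i$ be the final value of $\lambda^i$. Telescoping over the cycles gives

$$
\sum_t\alpha_t\langle\mu_t,w_t-x_t\rangle\ge\frac{D}{2\rho}+\frac n{2\rho}\sum_i\|\Lambda^i\|^2 .
$$

Summing the increments of $\lambda^i$ shows that $\Lambda^i=(\rho A/n)(\bar w^i-\bar x^i)$. Since $\|\Lambda^i\|^2\ge2G\|\Lambda^i\|-G^2$, we obtain

$$
\sum_t\alpha_t\langle\mu_t,w_t-x_t\rangle\ge\frac{D}{2\rho}+GA\sum_i\|\bar w^i-\bar x^i\|-\frac{mnG^2}{2\rho}. \tag{6}
$$

Substitute (4), (5) and (6) into (3). By (2), $1/(2\rho)=\eta+\tau nq/2$, so the terms in $D$ cancel. Finally,

$$
\frac{B^2}{2\tau}+\frac{mnG^2}{2\rho}=\eta mnG^2+\frac{B^2}{2\tau}+\frac{\tau n^2mqG^2}{2}=\eta mnG^2+GBn\sqrt{mq}.\qquad∎
$$

## 5. Anchored Averaging

For Lipschitz losses, take $\alpha_t=1$, $h_t=0$ and $g_t=\nabla f(w_t,z_t)$. The fast chain is then a modified SGD,

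$$
w_t=\Pi(y_t-\eta\lambda_t),\qquad y_{t+1}=\Pi\Big(y_t-\eta\big(\nabla f(w_t,z_t)+\lambda_t+\rho(w_t-x_t)\big)\Big),
$$

and we return the averaged anchors $\bar{\mathbf x}$. We call this method *anchored averaging*.

**Theorem 3.** *For any $1\le r\le m$, anchored averaging with $\eta=B/(2G\sqrt T)$ uses $r$ models and satisfies*

$$
\mathbb E\,\mathbf F(\bar{\mathbf x})\le F(w_\star)+\frac{2GB}{\sqrt T}+\frac{\sqrt2\,GB}{K\sqrt r}.
$$

The per-block online-to-batch argument of Eichner et al. controls the $m$ averages $\bar w^i$. Replacing $\bar w^i$ by $\bar x^i$ costs at most $G\|\bar w^i-\bar x^i\|$, which is the extra term that Lemma 3 controls.

*Proof.* Here $A=Kn$. By the Lipschitz property, Jensen's inequality and convexity,

$$
A\big(F_i(\bar x^i)-F_i(w_\star)\big)\le GA\|\bar w^i-\bar x^i\|+\sum_{t\in S_i}\langle\nabla F_i(w_t),w_t-w_\star\rangle .
$$

Since $w_t$ is independent of $z_t$, we may replace $\nabla F_i(w_t)$ by $g_t$ in expectation. Sum over $i$ and apply Lemma 3, using $\|g_t\|\le G$ and $mn\le T$:

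$$
T\big(\mathbb E\,\mathbf F(\bar{\mathbf x})-F(w_\star)\big)\le\frac{B^2}{2\eta}+2\eta TG^2+GBn\sqrt{mq}=2GB\sqrt T+GBn\sqrt{mq}.
$$

Divide by $T=Kmn$ and use $q/m\le2/r$. ∎

When $n<K$, taking $r=\lceil mn/K\rceil$ gives error at most $4GB/\sqrt T$ with about $K/n$ times fewer models than pluralistic averaging. For example, if the distribution changes at every step of the day, the number of models drops from $T/K$ to $\lceil T/K^2\rceil$. One model suffices once $K\ge mn$. Conversely, Theorem 1 shows that error $O(GB/\sqrt T)$ requires $r=\Omega(\min\{m,mn/K\})$. So when $n\ge K$, this rate needs a constant fraction of the $m$ models.

The case $n=r=1$ also has a consequence for finite sums. It gives a deterministic, fixed-order method that minimizes an average of $m$ convex $G$-Lipschitz functions to accuracy $\epsilon<GB/12$ using

$$
O\left(\frac{mGB}{\epsilon}+\frac{G^2B^2}{\epsilon^2}\right)
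$$

component subgradients. The classical bound for the cyclic incremental method is $O(mG^2B^2/\epsilon^2)$ (Nedić & Bertsekas, 2001). For $m\ge2$, both of our terms are necessary for deterministic methods. The first is Theorem 1 of Woodworth & Srebro (2016), who attain it using a prox oracle. The second is the lower bound of Nemirovski & Yudin (1983) for a single function.

## 6. Anchored Acceleration

For smooth losses we use the accelerated stochastic approximation of Lan (2012), with one change: each block keeps its own running average, while all blocks share the sequence $y_t$.

Let $N=Kn$. Suppose $t$ is the $\ell$th step in $S_i$, so that $\ell=(k-1)n+j$. Set $\alpha_t=\ell/N$ and $A_\ell=\ell(\ell+1)/(2N)$. Starting from $\bar w^i_0=0$, let

$$
p_t=\frac{A_{\ell-1}\bar w^i_{\ell-1}+\alpha_ty_t}{A_\ell},\qquad g_t=h_t=\nabla f(p_t,z_t),\qquad\bar w^i_\ell=\frac{A_{\ell-1}\bar w^i_{\ell-1}+\alpha_tw_t}{A_\ell}. \tag{7}
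$$

Then $A_N=A$ and $\bar w^i_N=\bar w^i$.

**Theorem 4.** *Let $H<\infty$ and $1\le r\le m$. There are methods with the following errors:*

$$
\begin{aligned}
&\text{(a) using $m$ models, at most}&&\frac{3\sigma B}{\sqrt T}+\frac{4mHB^2}{T^2};\\
&\text{(b) using $r$ models, at most}&&\frac{3\sigma B}{\sqrt T}+\frac{4mHB^2}{T^2}+\frac{6GB}{K\sqrt r};\\
&\text{(c) using $r$ models, at most}&&\frac{5\sigma B}{\sqrt T}+\frac{8HB^2}{K^2r}.
\end{aligned}
$$

*The methods in (b) and (c) return one model per segment.*

For $r=1$, part (c) is the known guarantee of accelerated mini-batch SGD (Lan, 2012). Sharing the chain between segments gives the additional factor $1/r$.

*Proof.* By (7), $\bar w^i_\ell-p_t=(\alpha_t/A_\ell)(w_t-y_t)$. Let $\Gamma$ be the linearization of $F_i$ at $p_t$. Smoothness and $\alpha_t^2/A_\ell\le2/N$ give

$$
A_\ell F_i(\bar w^i_\ell)\le A_{\ell-1}\Gamma(\bar w^i_{\ell-1})+\alpha_t\Gamma(w_t)+\frac HN\|w_t-y_t\|^2 .
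$$

Since $\Gamma\le F_i$,

$$
A_\ell F_i(\bar w^i_\ell)-A_{\ell-1}F_i(\bar w^i_{\ell-1})-\alpha_tF_i(w_\star)\le\alpha_t\langle\nabla F_i(p_t),w_t-w_\star\rangle+\frac HN\|w_t-y_t\|^2 .
$$

With $\xi_t=\nabla F_i(p_t)-g_t$, Young's inequality gives

$$
\alpha_t\langle\xi_t,w_t-w_\star\rangle\le\alpha_t\langle\xi_t,y_t-w_\star\rangle+\eta\|\xi_t\|^2+\frac1{4\eta}\|w_t-y_t\|^2 .
$$

The first term on the right has mean zero, because $y_t$ and $p_t$ are independent of $z_t$. For $\eta\le N/(4H)$, summing over all steps yields

$$
mA\big(\mathbb E\,\mathbf F(\bar{\mathbf w})-F(w_\star)\big)\le\mathbb E\sum_t\Big(\alpha_t\langle g_t,w_t-w_\star\rangle+\frac1{2\eta}\|w_t-y_t\|^2\Big)+\eta T\sigma^2, \tag{8}
$$

where $mA\ge T/2$. For any $s\ge0$, the choice $\eta=\min\{N/(4H),B/(s\sqrt T)\}$ satisfies

$$
\frac{B^2}{\eta T}+2\eta s^2\le\frac{4mHB^2}{T^2}+\frac{3sB}{\sqrt T}. \tag{9}
$$

For (a), run the fast learner alone, with $\lambda_t=\mu_t=0$, and return $\bar{\mathbf w}$. Its hints equal its costs, so by Lemma 2 the right side of (8) is at most $B^2/(2\eta)+\eta T\sigma^2$. Apply (9) with $s=\sigma$.

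For (b), run the full scheme and return $\bar{\mathbf x}$. By (8), the Lipschitz property and Lemma 3, the error is at most

$$
\frac{B^2}{\eta T}+2\eta\Big(\sigma^2+\frac{G^2}K\Big)+\frac{2\sqrt2\,GB}{K\sqrt r}.
$$

Apply (9) with $s=\sigma+G/\sqrt K$, and use $\sqrt{KT}\ge K\sqrt r$ and $3+2\sqrt2<6$.

For (c), give each segment $I$ the objective $\Phi_I=\frac rm\sum_{i\in I}F_i$. These functions are convex and $2H$-smooth, and their average is $F$. If we query one point $p$ throughout a visit to $I$, then $\frac r{mn}\sum_t\nabla f(p,z_t)$ is an unbiased estimate of $\nabla\Phi_I(p)$, with variance at most $2r\sigma^2/(mn)$. The proof of (a) used only convexity, smoothness, unbiasedness and the variance bound. It therefore applies to these $r$ objectives, with one step for each per cycle, and gives error at most $3\sqrt2\,\sigma B/\sqrt T+8HB^2/(K^2r)$. ∎

In (a), differences between the blocks do not affect the rate at all. Without noise, the error is $O(mHB^2/T^2)$, compared with the guarantee $O(GB/\sqrt T)$ of pluralistic averaging.

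Part (a) also improves on the corresponding bound of Ding et al. (2020, Theorem 1). With $P$ clients communicating every $\kappa\le T^{1/4}/P^{3/4}$ steps, they obtain error $O(1/\sqrt{PT})$, assuming smoothness, strong convexity and $n>KmP$. For $\kappa$ dividing $n$, running (a) with mini-batches of size $P\kappa$ gives $O(\sigma B/\sqrt{PT}+mHB^2\kappa^2/T^2)$. This has the same order for $\kappa$ up to $T^{3/4}/(m^{1/2}P^{1/4})$, without their last two assumptions.

We can now match the lower bounds in all regimes.

**Theorem 5.** *For all $K,m,n\ge1$, $1\le r\le m$, $B,G>0$, $0\le\sigma\le G$ and $0<H\le\infty$,*

$$
\mathcal E(r)=\Theta\left(\frac{\sigma B}{\sqrt T}+\min\Big\{\frac{GB}{\sqrt T},\frac{mHB^2}{T^2}\Big\}+\Big(1-\frac rm\Big)\min\Big\{\frac{GB}{K\sqrt r},\frac{HB^2}{K^2r}\Big\}\right),
$$

*with universal constants. In particular, (1) holds.*

*Proof.* The lower bound follows from Theorems 1 and 2. Write the claimed rate as $U+(1-r/m)Q(r)$, where $U$ is the sum of the first two terms.

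With $m$ models, projected pluralistic averaging has error $O(GB/\sqrt T)$ (Eichner et al., 2019, Theorem 3). Together with Theorem 4(a), this gives $\mathcal E(m)=O(U)$.

With one model per segment, we can attain $O(U+Q(r))$. If the smooth term attains the minimum in $Q(r)$, use Theorem 4(c). Otherwise, use the better of Theorems 3 and 4(b). This proves the claim for $r\le m/2$. It also proves it for $r>m/2$ and $n=1$, since then $Q(r)\le2U$.

It remains to treat $m/2<r<m$ with $n\ge2$. Run two methods on disjoint sets of $\lfloor n/2\rfloor$ samples from each visit to a block, which changes $U$ by at most a constant factor. The first returns $m$ models and has error $O(U)$. The second uses $r_0=\lfloor m/2\rfloor\ge m/3$ segments, each with at least two blocks. It has error $O(U+Q(r))$, since $Q(r_0)\le3Q(r)$.

Choose $m-r\le r_0$ of these segments uniformly at random. Use the second method's models on the chosen segments and the first method's models elsewhere. Each chosen segment saves at least one model, so at most $r$ are used. Every block lies in a chosen segment with probability $\theta=(m-r)/r_0\le3(1-r/m)$. By linearity of expectation, the error is at most $(1-\theta)\,O(U)+\theta\,O(U+Q(r))$, as required. ∎

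## 7. Summary

We determined the optimal error for block-cyclic convex optimization with any number of deployed models. For Lipschitz losses and $r\le m/2$, the cost of cyclic sampling is of order $GB/(K\sqrt r)$, and a single SGD chain tied to a slowly moving anchor attains it. For smooth losses, a shared accelerated chain also improves the fully pluralistic rate.

The savings concern deployment. During training, anchored averaging stores one multiplier per block, which is the same order of memory as pluralistic averaging. We do not know whether $O(r)$ vectors suffice in the non-smooth case. Our analysis also assumes convexity and known problem parameters, and we have not evaluated the methods empirically.

## A. Deferred Proofs from Sections 3 and 4

*Proof of Theorem 2.* It suffices to prove each of the two terms separately.

The first is the usual two-point bound. Take $d=1$ and $f(w,z)=\sigma zw$ with $z\in\{-1,1\}$. Let $\theta=1/(4\sqrt T)$, and consider the two problems in which all blocks have $\mathbb Ez=\theta$, or all have $\mathbb Ez=-\theta$. If $\bar w\in[-B,B]$ is the mean of the outputs, the two errors are $\sigma\theta(B+\mathbb E_+\bar w)$ and $\sigma\theta(B-\mathbb E_-\bar w)$.

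The KL divergence between the two laws of the samples is $T\theta\ln\frac{1+\theta}{1-\theta}\le4T\theta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$, so $|\mathbb E_+\bar w-\mathbb E_-\bar w|\le B$. The errors thus sum to at least $\sigma\theta B$, and one of them is at least $\sigma B/(8\sqrt T)$.

For the second term, each block gets its own copy of the function of Nemirovski & Yudin (1983). We smooth it as in Woodworth et al. (2018), and handle large queries with a norm term as in Diakonikolas & Guzmán (2019). Let

$$
L=Kn+1,\qquad b=\frac B{\sqrt{mL}},\qquad\delta=\frac b{10L},\qquad G'=\min\{G,H\delta\}.
$$

Draw random orthonormal vectors $v_{i,l}$ for $1\le i\le m$ and $1\le l\le L$, and define

$$
\phi_i(p)=\max\Big\{0,\ \|p\|-B,\ \max_{l}\big(b-4l\delta-\langle v_{i,l},p\rangle\big)\Big\},\qquad F_i(w)=G'\min_p\Big\{\phi_i(p)+\frac{\|p-w\|^2}{2\delta}\Big\}.
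$$

Every sample in block $i$ has loss $F_i$. Since $\phi_i$ is convex and 1-Lipschitz, $F_i$ is convex, $G$-Lipschitz and $H$-smooth, and $F_i\ge G'(\phi_i-\delta/2)$. The minimizing $p$ is within distance $\delta$ of $w$, so the value and gradient of $F_i$ at $w$ depend only on $\phi_i$ in that ball. All $F_i$ are nonnegative and vanish at $b\sum_{i,l}v_{i,l}\in\mathcal W$.

Let a surrogate oracle answer the $l$th query to block $i$ after deleting from $\phi_i$ the pieces with index greater than $l$. In the surrogate run, that query $w$ does not depend on $v_{i,l},\dots,v_{i,L}$, and the outputs do not depend on any $v_{i,L}$. Apply Lemma 1 with $\epsilon=\delta/(4B)$ to the queries and outputs. On its event, consider any $p$ with $\|p-w\|\le\delta$.

- If $\|w\|\le4B$, then $|\langle v_{i,l'},p\rangle|\le2\delta$ for all $l'\ge l$. So piece $l$ is at least as large as every deleted piece.
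- If $\|w\|>4B$, then every deleted piece is at most $B+\|w\|/2-\delta\le\|p\|-B$.

The true and surrogate runs therefore coincide. Moreover, $\langle v_{i,L},\hat w^i\rangle\le\delta$ for every $i$. Using $2\le L\le2T/m$,

$$
F_i(\hat w^i)\ge G'\big(b-(4L+\tfrac32)\delta\big)\ge\frac{G'b}2\ge\frac12\min\Big\{\frac{GB}{\sqrt{2T}},\frac{mHB^2}{40T^2}\Big\}.
$$

This holds for all $i$ with probability at least $1/2$. Averaging over the $v_{i,l}$ gives a fixed hard problem. ∎

*Proof of Lemma 2.* If $p=\Pi(y-\eta c)$ and $u\in\mathcal W$, the optimality condition for the projection gives

$$
2\eta\langle c,p-u\rangle\le\|y-u\|^2-\|p-u\|^2-\|y-p\|^2 .
$$

Applying this to the two updates, and then using Young's inequality, we get

$$
\begin{aligned}
2\eta\langle c_t,y_{t+1}-u\rangle&\le\|y_t-u\|^2-\|y_{t+1}-u\|^2-\|y_t-y_{t+1}\|^2,\\
2\eta\langle\hat c_t,w_t-y_{t+1}\rangle&\le\|y_t-y_{t+1}\|^2-\|w_t-y_{t+1}\|^2-\|y_t-w_t\|^2,\\
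2\eta\langle c_t-\hat c_t,w_t-y_{t+1}\rangle&\le\eta^2\|c_t-\hat c_t\|^2+\|w_t-y_{t+1}\|^2 .
\end{aligned}
$$

The left sides add up to $2\eta\langle c_t,w_t-u\rangle$. Sum over $t$ and use $\|y_1-u\|\le B$. ∎
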